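# A Short Convergence Proof for Nonnegative-Surplus Resource Allocation Over Dynamic Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the theorem of Xu, Han, Cai, Lin, Yan, and Fu that their nonnegative-surplus algorithm converges to the optimal resource allocation. The hypotheses are the original ones: a feasible problem with interval constraints and independent resources, strongly convex and twice continuously differentiable costs, and a jointly strongly connected digraph. The proof bounds the nonlinear multiplier update by ordinary averaging. One contraction inequality then replaces the original arguments for summability, boundedness, absence of oscillation, and equality of limits. Under the same hypotheses, the estimates also show that each run converges geometrically, with constants that may depend on the run.**

***Index Terms*—Distributed optimization, resource allocation, surplus consensus, time-varying digraphs.**

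## I. Introduction

In a resource allocation problem, $n$ agents divide fixed amounts of one or more resources so as to minimize a total cost $\sum_i F_i(x_i)$, with each share $x_i$ confined to an interval. Economic dispatch is the standard example; see the survey [2]. In a distributed solution, each agent works only with its own cost and the messages it receives. This is hardest when the links are one-way and change with time.

Several algorithms address such networks. Time-varying undirected graphs are treated in [3] and unbalanced digraphs in [4]. Methods for time-varying digraphs appear in [5], [6]. The algorithm considered here is due to Xu *et al.* [1]. It builds on the surplus variables of Cai and Ishii [7], [8], and its gains are chosen locally and do not diminish. Theorem 1 of [1] states that it converges to the optimum of a feasible problem with smooth, strongly convex costs on every jointly strongly connected digraph. The analyses in [3]–[8] concern other iterations, and we know of no proof of this theorem besides the original.

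That proof has two parts. The first shows that the smallest of the agents' multipliers converges and that the surplus vanishes. The second shows that all multipliers agree in the limit, and it takes four arguments:

1. The tails of the surplus series are finite and tend to zero.
2. Each multiplier is bounded.
3. No multiplier oscillates, by a comparison of subsequences.
4. The limits coincide, by grouping the agents according to their limits and deriving a contradiction at an edge between two groups.

This paper removes all four. The truncation in the update can only lower a multiplier, so the largest multiplier obeys the same upper bound as under ordinary averaging, up to a surplus term. The smallest multiplier never falls. Hence the gap between them contracts up to a vanishing error, and no individual multiplier has to be followed. The contraction comes from the same positive matrix product that makes the surplus vanish, so the whole proof contains a single argument about graphs.

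The ingredients have earlier sources. Nonnegativity, conservation, monotonicity of the minimum, and the spreading of surplus are used in [8] and [1]. In particular, Lemma 1 and Steps 1 and 2 below prove versions of Lemmas 2–5 of [1] in shorter form. Relaxing an update to an averaging inequality is the viewpoint of Proskurnikov, Calafiore, and Cao [9]. Positivity of products of averaging matrices, the resulting contraction, and its tolerance of vanishing errors are classical [10]–[12]. The contribution is to combine these so that the second part of the original proof becomes one inequality. No result from these works is assumed.

Sections II and III state the problem and the algorithm, and Section IV proves the theorem. Section V derives a convergence rate and is not needed for the main proof. Section VI concludes.

*Notation:* The vector of ones is $\mathbf 1$. The smallest and largest entries of a vector $v$ are $\min(v)$ and $\max(v)$. The relations $\preceq$, $\succeq$ and the map $[v]_-=\min\{v,0\}$ act entrywise. The $i$-th column of a matrix $C$ is $C_{*i}$.

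## II. Preliminaries and Problem Formulation

### A. Preliminaries for Graphs

At time $k=0,1,\ldots$, the agents communicate over a digraph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$ on $\mathcal V=\{1,\ldots,n\}$, without self-loops. An edge $(j,i)$ lets $j$ send to $i$. The sets of in-neighbors and out-neighbors of $i$ are $\mathcal N_i^+(k)$ and $\mathcal N_i^-(k)$, and we put $\mathcal N_i(k)=\mathcal N_i^+(k)\cup\{i\}$.

The *averaging matrix* $A(k)$ is defined by

$$
(A(k)v)_i=\frac{1}{|\mathcal N_i(k)|}\sum_{j\in\mathcal N_i(k)}v_j .
$$

It satisfies $A(k)\mathbf 1=\mathbf 1$, and its nonzero entries lie in $[1/n,1]$. In particular, multiplication by $A(k)$ preserves $\preceq$.

### B. Distributed Resource Allocation Problem

Let $d\in\mathbb R^m$, and let $C\in\{0,1\}^{m\times n}$ have exactly one $1$ in each column. The problem is

$$
\text{minimize }\sum_{i=1}^n F_i(x_i)\quad\text{subject to}\quad \underline x\preceq x\preceq\overline x,\quad Cx=d. \tag{1}
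$$

The following are the two assumptions of [1].

*Assumption 1:* Each $F_i$ is twice continuously differentiable, and $F_i''\ge l_i>0$ on $[\underline x_i,\overline x_i]$. ▲

*Assumption 2:* The digraph is *jointly strongly connected*: for some integer $K\ge1$ and all $k$, the union of $\mathcal G(k),\ldots,\mathcal G(k+K-1)$ is strongly connected. ▲

*Remark 1:* An optimal solution exists only if (1) is feasible. The theorem in [1] presupposes this, and uses it in the proof of its Lemma 5. We list feasibility explicitly and use only its consequence $d\preceq C\overline x$. ▲

## III. Nonnegative-Surplus Based Algorithm

Let $J_i$ be the restriction of $F_i'$ to $[\underline x_i,\overline x_i]$, and define

$$
\phi_i(t)=\begin{cases}\underline x_i, & t<J_i(\underline x_i),\\ J_i^{-1}(t), & J_i(\underline x_i)\le t\le J_i(\overline x_i),\\ \overline x_i, & t>J_i(\overline x_i).\end{cases}
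$$

This function has two elementary properties.

- **(P1)** $\phi_i$ is nondecreasing and $(1/l_i)$-Lipschitz, because $J_i'\ge l_i$.
- **(P2)** $\phi_i(t)$ is the unique minimizer of $F_i(y)-ty$ over $[\underline x_i,\overline x_i]$. Indeed, on this interval the derivative $J_i(y)-t$ is negative for $y<\phi_i(t)$ and positive for $y>\phi_i(t)$.

Agent $i$ stores a share $x_i\in\mathbb R$, a multiplier $\lambda_i\in\mathbb R^m$, and a surplus $s_i\in\mathbb R^m$.

---

**Algorithm 1** (Xu *et al.* [1]).

*Parameters:* Fix $\widehat c_i\in(0,l_i)$, and set

$$
a_i(k)=\frac1{|\mathcal N_i^+(k)|+1},\qquad b_i(k)=\frac1{|\mathcal N_i^-(k)|+1},\qquad \epsilon_i(k)=\widehat c_i\,b_i(k).
$$

*Initialization:* Take any values satisfying

$$
x_i(0)\in[\underline x_i,\overline x_i],\quad s_i(0)\succeq0,\quad C_{*i}^\top\lambda_i(0)=J_i(x_i(0)),\quad Cx(0)+\sum_i s_i(0)=d.
$$

*Update:*

$$
\lambda_i(k+1)=\lambda_i(k)+\Big[\sum_{j\in\mathcal N_i^+(k)}a_i(k)\big(\lambda_j(k)-\lambda_i(k)\big)\Big]_-+\epsilon_i(k)s_i(k), \tag{2a}
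$$

$$
x_i(k+1)=\phi_i\big(C_{*i}^\top\lambda_i(k+1)\big), \tag{2b}
$$

$$
s_i(k+1)=\sum_{j\in\mathcal N_i(k)}b_j(k)s_j(k)-C_{*i}\big(x_i(k+1)-x_i(k)\big). \tag{2c}
$$

---

The resources evolve independently. Fix $h\in\{1,\ldots,m\}$, let $p_i(k)$ and $u_i(k)$ be the $h$-th entries of $\lambda_i(k)$ and $s_i(k)$, and put $g_i=C_{hi}\phi_i$. Then $g_i$ satisfies (P1).

Moreover, $C_{hi}x_i(k)=g_i(p_i(k))$ for all $k\ge0$. If $C_{hi}=0$, both sides vanish. Otherwise $C_{*i}^\top\lambda_i=p_i$, and the identity follows from (2b) or the initialization. Since the $h$-th entry of the sum in (2a) is $(A(k)p(k))_i-p_i(k)$, the update for resource $h$ reads

$$
p_i(k+1)=\min\big\{p_i(k),\,(A(k)p(k))_i\big\}+\epsilon_i(k)u_i(k), \tag{3}
$$

$$
u_i(k+1)=\sum_{j\in\mathcal N_i(k)}b_j(k)u_j(k)-\big(g_i(p_i(k+1))-g_i(p_i(k))\big). \tag{4}
$$

## IV. Convergence Analysis

The following is the main theorem of [1], with the limits of all three variables made explicit.

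***Theorem 1:*** Let problem (1) be feasible, and let Assumptions 1 and 2 hold. Then (1) has a unique optimal solution $x^*$, and every run of Algorithm 1 satisfies

$$
x(k)\to x^*,\qquad s_i(k)\to0,\qquad \lambda_i(k)\to\sigma\quad\text{for all }i,
$$

where $\sigma\in\mathbb R^m$ is an optimal Lagrange multiplier for the constraint $Cx=d$. ▲

For the fixed resource $h$, the proof follows the smallest multiplier, the gap, and the total surplus:

$$
\mu(k)=\min(p(k)),\qquad \delta(k)=\max(p(k))-\mu(k),\qquad U(k)=\sum_i u_i(k).
$$

It uses the positive constants

$$
\rho=\frac1n\min_i\min\Big\{\widehat c_i,\,1-\frac{\widehat c_i}{l_i}\Big\},\qquad L=\max_i\widehat c_i,\qquad T=nK,\qquad \eta=n^{-T}.
$$

Since $1/n\le b_i(k)\le1$, we have $\rho\le\epsilon_i(k)\le L$.

Two lemmas are needed, and their short proofs are in the Appendix. The first concerns the surplus.

***Lemma 1:*** Under Assumption 1, for all $k\ge0$,

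$$
u(k)\succeq0,\qquad u(k+1)\succeq\rho A(k)u(k),\qquad U(k)=d_h-\sum_i g_i(p_i(k)).\quad ▲
$$

The second is the only place where connectivity enters.

***Lemma 2:*** Under Assumption 2, for all $k\ge0$, every entry of $P(k):=A(k+T-1)\cdots A(k)$ is at least $\eta$. ▲

*Proof of Theorem 1:*

*Step 1: The smallest multiplier converges.* Both terms of the minimum in (3) are at least $\mu(k)$, so

$$
\mu(k+1)\ge\mu(k)+\rho\min(u(k))\ge\mu(k). \tag{5}
$$

If $\mu(k)\ge\max_iJ_i(\overline x_i)$, then $U(k)=d_h-(C\overline x)_h\le0$ by Lemma 1 and feasibility. In that case $u(k)=0$, and (3) gives $\mu(k+1)=\mu(k)$. Thus $\mu$ is nondecreasing and stops moving if it ever reaches this level. It therefore has a finite limit $\sigma_h$.

*Step 2: The surplus vanishes.* Lemmas 1 and 2 give $u(k+T)\succeq\rho^TP(k)u(k)\succeq\rho^T\eta\,U(k)\mathbf 1$. By (5) at time $k+T$,

$$
0\le\rho^{T+1}\eta\,U(k)\le\mu(k+T+1)-\mu(k+T). \tag{6}
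$$

Since $\mu$ converges, $U(k)\to0$.

*Step 3: The gap vanishes.* Bounding the minimum in (3) by its second term gives $p(k+1)\preceq A(k)p(k)+LU(k)\mathbf 1$. After $T$ steps,

$$
p(k+T)\preceq P(k)p(k)+e(k)\mathbf 1,\qquad e(k):=L\sum_{t=k}^{k+T-1}U(t).
$$

Each row of $P(k)$ sums to one and puts weight at least $\eta$ on a smallest entry of $p(k)$. Hence $\max(p(k+T))\le\max(p(k))-\eta\,\delta(k)+e(k)$. As $\mu(k+T)\ge\mu(k)$, it follows that

$$
\delta(k+T)\le(1-\eta)\,\delta(k)+e(k). \tag{7}
$$

Iterating gives $\delta(k+rT)\le(1-\eta)^r\delta(k)+\eta^{-1}\sup_{t\ge k}e(t)$ for all $k\ge0$ and $r\ge1$. Since $e(k)\to0$ by Step 2, we obtain $\delta(k)\to0$.

*Step 4: The limit is optimal.* Steps 1–3 apply to every $h$, so $s_i(k)\to0$ and $\lambda_i(k)\to\sigma:=(\sigma_1,\ldots,\sigma_m)^\top$. By (P1), $x_i(k)\to x_i^*:=\phi_i(C_{*i}^\top\sigma)$, and the identity in Lemma 1 gives $Cx^*=d$ in the limit. By (P2), $x^*$ is the unique minimizer of

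$$
\sum_iF_i(x_i)-\sigma^\top(Cx-d)
$$

over $\underline x\preceq x\preceq\overline x$. On the feasible set, this function equals the total cost. Thus $x^*$ is the unique solution of (1), and $\sigma$ is an optimal multiplier. ■

*Remark 2:* Step 3 replaces the four arguments listed in the Introduction. It needs only $U(k)\to0$, and requires neither summability of the surplus nor a prior bound on the largest multiplier. For a general averaging inequality the gap need not contract, because the minimum may fall, as noted in [9]. Here (5) excludes that possibility. ▲

## V. Convergence Rate

No rate is proved in [1]. Inequalities (6) and (7) yield one without further hypotheses.

***Corollary 1:*** Under the hypotheses of Theorem 1, for each run of Algorithm 1 there are $c>0$ and $q\in(0,1)$, possibly depending on the run, such that for all $i$ and $k$,

$$
|x_i(k)-x_i^*|+\|\lambda_i(k)-\sigma\|+\|s_i(k)\|\le c\,q^k.\quad ▲
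$$

*Proof:* Fix $h$. We first show that, for some $\kappa>0$ and all large $k$,

$$
\sigma_h-\mu(k)\le\kappa\big(\delta(k)+U(k)\big). \tag{8}
$$

Let $g=\sum_ig_i$, so that $g(\sigma_h)=d_h$. Lemma 1 and (P1) give

$$
U(k)\le g(\sigma_h)-g(\mu(k))\le U(k)+\delta(k)\sum_i l_i^{-1}. \tag{9}
$$

On a sufficiently short interval $[\sigma_h-\theta,\sigma_h]$ with $\theta>0$, each $g_i$ is either constant or equal to $J_i^{-1}$. This interval contains $\mu(k)$ for all large $k$. There are two cases.

1. Every $g_i$ is constant there. Then $U(k)=0$ for large $k$ by (9). By (3), $\mu(k)$ is eventually constant and hence equal to $\sigma_h$, so (8) holds.
2. Some $g_i$ equals $J_i^{-1}$ there. Let $M$ be the maximum of $F_i''$ on $[\underline x_i,\overline x_i]$. Since every $g_j$ is nondecreasing, $g(\sigma_h)-g(\mu(k))\ge(\sigma_h-\mu(k))/M$ for large $k$. Now (9) gives (8).

Next, put $\gamma=(\rho^{T+1}\eta)^{-1}$. Summing (6) gives

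$$
W(k):=\sum_{t\ge k}U(t)\le\gamma\big(\sigma_h-\mu(k)\big).
$$

Let $V(k)=\delta(k)+(L+\eta)W(k)$. By (7),

$$
V(k+T)\le V(k)-\eta\big(\delta(k)+U(k)\big).
$$

By (8), $V(k)\le\kappa'(\delta(k)+U(k))$ for large $k$, where $\kappa'=1+(L+\eta)\gamma\kappa>1$. Therefore $V(k+T)\le(1-\eta/\kappa')V(k)$ for large $k$.

It follows that $V$ decays geometrically. So do $\delta$ and $U\le W$, and by (8) so does $\sigma_h-\mu$. Finally, $|p_i(k)-\sigma_h|\le\delta(k)+\sigma_h-\mu(k)$ and $0\le u_i(k)\le U(k)$. Applying these bounds to every $h$, and (P1) to (2b), completes the proof. ■

## VI. Conclusion

For a feasible problem under Assumptions 1 and 2, convergence of the nonnegative-surplus algorithm rests on two estimates. The surplus is bounded by the increments of the smallest multiplier, and the gap between multipliers contracts up to the surplus. Both come from one positive product of averaging matrices, and together they also give geometric convergence of each run. The constants obtained here deteriorate exponentially with $nK$, and we have not tried to optimize them.

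## Appendix

*Proof of Lemma 1:* Suppose that $u(k)\succeq0$, as is the case for $k=0$. By (3), $p_i(k+1)\le p_i(k)+\epsilon_i(k)u_i(k)$, so (P1) gives

$$
g_i(p_i(k+1))-g_i(p_i(k))\le\frac{\widehat c_i}{l_i}\,b_i(k)u_i(k).
$$

Substituting in (4),

$$
u_i(k+1)\ge\Big(1-\frac{\widehat c_i}{l_i}\Big)b_i(k)u_i(k)+\sum_{j\in\mathcal N_i^+(k)}b_j(k)u_j(k).
$$

Every coefficient on the right is at least $\rho$. Hence $u(k+1)\succeq\rho A(k)u(k)\succeq0$, and the first two claims follow by induction.

For the third, sum (4) over $i$. The term $b_j(k)u_j(k)$ occurs $|\mathcal N_j^-(k)|+1=1/b_j(k)$ times. Thus $U(k)+\sum_ig_i(p_i(k))$ keeps its initial value $d_h$. ■

*Proof of Lemma 2:* Fix $k$ and $j$. For $t\ge k$, let $\mathcal R(t)$ be the support of the $j$-th column of $A(t-1)\cdots A(k)$, with $\mathcal R(k)=\{j\}$. Then $\mathcal R(t+1)$ consists of $\mathcal R(t)$ and its out-neighbors in $\mathcal G(t)$. If $\mathcal R(t)\ne\mathcal V$, Assumption 2 supplies an edge leaving $\mathcal R(t)$ at one of the times $t,\ldots,t+K-1$, so $|\mathcal R(t+K)|>|\mathcal R(t)|$. Hence $\mathcal R(k+T)=\mathcal V$, and all entries of $P(k)$ are positive. Each entry is a sum of products of $T$ factors, and each factor is either zero or at least $1/n$. A positive entry is therefore at least $n^{-T}$. ■

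## References

[1] Y. Xu, T. Han, K. Cai, Z. Lin, G. Yan, and M. Fu, "A distributed algorithm for resource allocation over dynamic digraphs," *IEEE Trans. Signal Process.*, vol. 65, 2017, doi: 10.1109/TSP.2017.2669896.

[2] M. Doostmohammadian *et al.*, "Survey of distributed algorithms for resource allocation over multi-agent systems," *Annu. Rev. Control*, vol. 59, Art. no. 100983, 2025.

[3] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," arXiv:1507.07850, 2015.

[4] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," arXiv:1909.09937, 2019.

[5] T. Yang, J. Lu, D. Wu, J. Wu, G. Shi, Z. Meng, and K. H. Johansson, "A distributed algorithm for economic dispatch over time-varying directed networks with delays," *IEEE Trans. Ind. Electron.*, vol. 64, no. 6, pp. 5095–5106, 2017.

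[6] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422, 2026.

[7] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, pp. 2750–2761, 2012.

[8] K. Cai and H. Ishii, "Average consensus on arbitrary strongly connected digraphs with time-varying topologies," *IEEE Trans. Autom. Control*, vol. 59, no. 4, pp. 1066–1071, 2014.

[9] A. V. Proskurnikov, G. C. Calafiore, and M. Cao, "Recurrent averaging inequalities in multi-agent control and social dynamics modeling," arXiv:1910.14465, 2019.

[10] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. New York, NY, USA: Springer, 1981.

[11] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[12] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, pp. 601–615, 2015.
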